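# Social Network Analysis: The Price of Faster Online Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Horn's online method fits Ising models to binary observations of a network by pseudo-likelihood. Its regret after $T$ rounds is of order $\sqrt T$, with constants polynomial in the network size $p$ and the parameter range $B$. I study how far this rate can be improved by a deterministic learner that may announce any joint distribution. Logarithmic regret is attainable, but simple models cannot attain it. The lower bounds use comparators of large constant degree and $B\ge C\log(pT)$, for a constant $C$. If $\log(pT)\le k\le p/C$ and $T\ge Ck^3$, then Markov random fields of order $k$ suffer regret $\Omega(p\sqrt T/k^2)$, and every exponential family with $2^k$ features suffers $\Omega(\sqrt T/k)$. Models computed by circuits of size $\mathrm{poly}(p,B,\log T)$ can guarantee regret $\mathrm{poly}(p,B)\,T^{1/2-\epsilon}$ for some $\epsilon>0$ if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. In the other direction, I give an algorithm that reaches this regret, for any fixed $0<\epsilon<1/2$, with size $\mathrm{poly}(p,B)\,T^{O(\epsilon)}$.

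## 1 Introduction

Votes, attendance and messages all produce streams of binary vectors, with one coordinate for each member of a group. A joint probability model for such a stream describes who influences whom and which observations are unusual. Horn [1] maintains such a model online by applying mirror descent to the pseudo-likelihood of an Ising model. She proves regret $O(\sqrt T(1+V_T))$ against comparators of variation $V_T$, and leaves open the best choice of Bregman divergence.

The pseudo-likelihood is a sum of $p$ logistic losses, so one might expect a much better rate. Hazan, Koren and Levy [2] showed that proper logistic regression has regret $\Omega(\sqrt T)$ unless constants exponential in the parameter range are allowed. However, Foster et al. [3] removed this obstacle by predicting outside the comparator class, and efficient algorithms with logarithmic regret are now known [4], [5]. Running one of them at every vertex gives $p$ good conditional distributions. These need not be the conditionals of any joint distribution.

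In this paper I require the learner to announce a joint distribution, and I determine what an improvement on $\sqrt T$ then costs.

- *Larger graphical models do not help.* Under the conditions in the abstract, the $\sqrt T$ rate persists for high-order interactions, for interactions selected anew in each round, and for arbitrary fixed features (Theorem 2). For polylogarithmic order and range, and constant degree, mirror descent is optimal up to logarithmic factors.
- *Circuits of size polynomial in $p$, $B$ and $\log T$* improve the exponent, with constants polynomial in $p$ and $B$, exactly when $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ (Theorem 4).
- *Larger circuits do help.* Up to polynomial factors in $p$ and $B$ and an additive logarithm, static regret can be divided by $s$ at a cost polynomial in $s$ (Theorem 5). Under an exponential circuit lower bound, a polynomial cost is necessary (Corollary 1).

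The tension between conditionals and joint distributions has been studied offline. Emerson [6] proves that deciding the compatibility of succinctly encoded conditionals is intractable, and Wu et al. [7] study making black-box conditionals coherent. In my lower bounds every comparator is an explicit sparse Ising model. The difficulty comes from hedging between them, and two comparators that differ in one parameter already give the $\sqrt T$ rate.

Section 2 describes the setting. Section 3 constructs the hard network and proves the lower bounds. Section 4 gives the upper bounds, and section 5 lists the remaining questions.

## 2 Networks and Learners in the Online Setting

At each time $t=1,\dots,T$, the learner announces a model $\widehat\phi_t$ and then observes $x_t\in\{-1,1\}^p$. A *model* is any function $\phi:\{-1,1\}^p\to\mathbb R$, and it stands for the distribution proportional to $e^{\phi}$. Let $x^r$ be $x$ with coordinate $r$ flipped, and write $\Delta_r\phi(x)=\phi(x^r)-\phi(x)$ and $\ell(b)=\log(1+e^b)$. The loss is the negative log pseudo-likelihood

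$$f(x;\phi)=\sum_{r=1}^p\ell(\Delta_r\phi(x)).$$

An Ising model has the form $\phi_\theta(x)=\sum_r\theta_{rr}x_r+\sum_{r<s}\theta_{rs}x_rx_s$, and for it $f$ is the loss (4) of [1]. Let $\Theta(d,B)$ contain the symmetric matrices with entries in $[-B,B]$ and at most $d$ nonzero off-diagonal entries per row. The regret is

$$R_{T,K}=\sup\sum_{t=1}^T\big[f(x_t;\widehat\phi_t)-f(x_t;\phi_{\theta_t})\big].$$

The supremum is over all observation sequences and all comparators $\theta_t\in\Theta(d,B)$ that are constant on each of at most $K$ intervals. Learners are deterministic and know $p,T\ge2$ and $d,B,K\ge1$. Throughout, $L=\log(pT)$.

The *order* of a model is its degree as a multilinear polynomial. A learner has *size* $\Sigma$ if every model it can announce is computed, as a binary fixed-point number, by a Boolean circuit with at most $\Sigma$ wires, counting inputs and outputs. The time needed to find that circuit is unrestricted.

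Two features of the setting deserve comment. First, I omit the optional penalty term of [1]. The unit-weight $\ell_1$ penalty used there, summed over all matrix entries, makes $\theta=0$ optimal for every observation, because $\ell(-2z)\ge\log2-|z|$. Second, the range $B$ matters. The Online Newton Step [8] has static regret $\mathrm{poly}(p)e^{O(dB)}\log T$. For constant $d$ and $T$ a large enough power of $p$ or more, a $\sqrt T$ lower bound therefore requires $B=\Omega(L)$.

## 3 Limits of Graphical Model Selection

### 3.1 Outline of Approach

As in [2], I look for a direction in which the loss is nearly linear. Such a direction appears when one member acts against overwhelming odds, so that flipping that member releases a large amount of energy. I call this flip a *drop*. A flexible learner can hedge by raising the probability of the states that precede a drop. This hedge gains nothing if the data look stationary under single-site (Glauber) dynamics.

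I therefore arrange the data along a cycle that climbs in unit steps and then drops. The cycle is cut between consecutive steps, and the data jump across each cut. Which side of a cut a state lies on is the result of a computation. To a learner that cannot perform this computation, the data look stationary.

Running a computation as an undirected walk goes back to Lewis and Papadimitriou [9] and to Bennett's Brownian computers [10]. The encoding below is in the spirit of Wrochna's reconfiguration reductions [11].

### 3.2 Construction of the Network

Set $m=2\lceil L\rceil+10$ and $u=(m-1)/2$, so that $u\ge L+4$. In this subsection I describe members by bits in $\{0,1\}$, which are affine functions of the $\pm1$ variables.

#### 3.2.1 Machines

A *machine* is a deterministic one-tape Turing machine on $n$ cells, with at most $\gamma$ states and $\gamma$ symbols. Its transition table may depend on the cell, and its head moves at every step. Started on cell 1 with tape $y\in\{-1,1\}^n$, it eventually exits on the right in a state $g(y)\in\{-1,1\}$. Constants in section 3.2 depend only on $\gamma$.

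I extend the machine by storing a sign $\beta$ in its state and appending $m$ blank cells. On these cells the only states are $\pm1$. The head enters them in state $\beta g(y)$, walks right without changing state, and halts on the last one.

Join each configuration to its successor by an undirected edge. By determinism, all configurations in the component of a start configuration run to the same halting configuration. Within that component, the only state that occurs on the appended cells is therefore $\beta g(y)$. Let $\tau$ bound the sizes of these components. One may always take $\tau=2\gamma^{n+1}(n+m)$, and $\tau=2\gamma(n+m)$ if the machine never alters its tape.

**Lemma 1 (Computing by single flips)** *There is a quadratic polynomial $W_0$ in $O(n+m)$ bits, with nonnegative integer values and $O(1)$ coefficients apart from its constant term, in which each bit interacts with $O(1)$ others. There are also flag bits $v_1,\dots,v_m$ and, for each $(y,\beta)$, a start state with $W_0=0$, such that:*

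1. *For fixed $\beta$, each bit of the start state is constant, or indicates $y_i=1$, or indicates $y_i=-1$, for some $i$.*
2. *At most $8\tau$ states are reachable from the start state by single flips that keep $W_0=0$. In each of them at most one flag is on. The flag $v_j$ is on in one of them if and only if $(-1)^j=\beta g(y)$.*

**Proof:** Give each cell a *left letter* and a *right letter* for each symbol, and a *head letter* for each pair of a state and a symbol. A configuration is a word consisting of left letters, one head letter, and right letters. A step exchanges, on two adjacent cells, a pair $\mathsf{hr}$ (head, right) and a pair $\mathsf{lh}'$ (left, head), in one direction or the other. Call each possible exchange, at a given position, a *rule*.

Use one bit for each letter and each rule. Let $N_i$ count the bits that are on among the letters of cell $i$ and the rules touching it. Forbid the following pairs of bits:

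- two bits touching the same cell, unless one is a rule and the other is one of its four letters;
- head letters on adjacent cells;
- a left letter directly followed by a right letter.

Define

$$W_0=\sum_i\tfrac12(N_i-1)(N_i-2)+\#\{\text{forbidden pairs that are on}\}.$$

A configuration is encoded by turning on its letters. This gives $W_0=0$ and property 1.

From a configuration, the only flips that keep $W_0=0$ turn on a rule whose cells hold $\mathsf{hr}$ or $\mathsf{lh}'$. While the rule is on, the letters in these two cells can form any subset of $\{\mathsf h,\mathsf r\}$ or of $\{\mathsf l,\mathsf h'\}$. These seven states are connected through the empty subset, and the rule can turn off only when a full pair is present. No letter outside the two cells can change. A second rule cannot turn on, because it would need two other cells holding a left letter followed by a right letter.

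Thus each edge between configurations is replaced by seven intermediate states, each with at most one head letter. A component has no more edges than configurations, which gives the bound $8\tau$. Finally, let $v_j$ be the head letter for state $(-1)^j$ on the $j$th appended cell. ■

#### 3.2.2 The Ring

Add bits $c_1,\dots,c_m$, indexed modulo $m$. For $j<m$, bond $j$ is *broken* if $c_j\ne c_{j+1}$. Bond $m$ is broken if $c_m=c_1$. Let $\chi_j$ indicate that bond $j$ is broken. The number of broken bonds is always odd.

The states with exactly one broken bond form a cycle $c^{(0)},c^{(1)},\dots,c^{(2m)}=c^{(0)}$ under single flips. Here $c^{(0)}$ is all zeros, and $c^{(j)}$ is obtained from $c^{(j-1)}$ by flipping $c_j$. Define the height $G=\sum_{j=1}^m j\chi_j$. Along the cycle, $G$ rises by one at each step, except that it falls from $m$ to $1$ when $c_1$ flips. These two flips of $c_1$ are the drops.

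Each $c_j$ receives a *lock*, made of two more bits $\bar c_j,o_j$ and the penalty

$$W_j=\tfrac12(c_j+\bar c_j+o_j-1)(c_j+\bar c_j+o_j-2)+c_j\bar c_j+o_j(1-v_j).$$

The values of $(c_j,\bar c_j,o_j)$ that permit $W_j=0$ form the path $100,101,001,011,010$. The middle three require $v_j=1$. Hence $c_j$ can flip at zero penalty only while its flag is on. The lock is *closed* if $o_j=0$.

Any remaining members are padding. Set

$$W=W_0+\sum_{j=1}^mW_j+\Big(\sum_{j=1}^m\chi_j-1\Big)+\#\{\text{padding bits that are on}\},$$

$$\phi_0=-2mW-G,\qquad \phi_\pm=\phi_0\pm uc_1 .$$

Up to additive constants, these are Ising models of degree $O(1)$ and range $O(L)$. They fit on any $p\ge C(n+L)$ members.

Call a state *legal* if $W=0$. At a legal state $G\le m$, and $G\ge0$ everywhere. A flip from a legal state to an illegal one therefore has $\Delta_r\phi_0\le-m$. A flip between legal states has $\Delta_r\phi_0=\pm2u$ if it changes $c_1$, and $|\Delta_r\phi_0|\le1$ otherwise.

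#### 3.2.3 The Observations

Let $z(y,\beta,j)$ be the legal state with the machine at its start state for $(y,\beta)$, the ring at $c^{(j)}$, and all locks closed. For any model $\phi$, define

$$D\phi(y)=\sum_{j=1}^{2m}(-1)^j\big[\phi(z(y,-1,j))-\phi(z(y,1,j))\big].$$

Note that $D\phi_0=0$, since $\phi_0(z(y,\beta,j))$ does not depend on $\beta$.

**Lemma 2 (Apparently stationary data)** *There are a function $\xi$ with values in $\{-1,0,1\}$ and a number $Z=O(m\tau^2)$ with the following property. For each $y$ there are a distribution $P_y$ on legal states and a number $0<Z_y\le Z$ such that, for every model $\phi$ and every legal $x$,*

$$\mathbb E_{P_y}[f(\cdot\,;\phi)-f(\cdot\,;\phi_0)]\ge-\frac{g(y)D\phi(y)}{Z_y}-pe^{-2u},\tag{1}$$

$$f(x;\phi_\pm)\le f(x;\phi_0)\pm u\,\xi(x)+e^{-u},\tag{2}$$

$$P_y(\xi=1)=P_y(\xi=-1)=1/Z_y.\tag{3}$$

**Proof:** Consider the continuous-time chain on legal states that flips bit $r$ at rate $w_r$. With $b=\Delta_r\phi_0(x)$, the rate is $\ell'(b)$ if $|b|\le1$, is $1$ if $b=2u$, and is $0$ otherwise. The generator is $\mathcal L\psi=\sum_rw_r\Delta_r\psi$.

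For $j=1,\dots,2m$, let $\beta_j=(-1)^jg(y)$. *Stage $j$* starts the chain at $z(y,\beta_j,j-1)$ and stops it on reaching $z(y,\beta_j,j)$.

First, I bound the duration of a stage. By Lemma 1, only flags with the parity of $j$ can turn on. Since $m$ is even, $c_{j-1}$ and $c_{j+1}$ stay locked, and the ring remains at $c^{(j-1)}$ or $c^{(j)}$. For each of these two ring values, consider the *layer* of legal states whose machine bits lie in the component of the start state. At most one lock is open at a time, so a layer has at most $24\tau$ states. Each layer is connected by flips of rate $1/2$: one can close the open lock without changing the ring, and then move the machine freely. The layers are adjacent because $v_j$ can turn on.

For a reversible chain, the commute time identity [12] bounds an expected hitting time by the total stationary weight times the sum of the inverse conductances along any connecting path. If the stage has no drop, the chain is reversible with weights $1$ and $1/e$ on the two layers, and all conductances are at least $1/(2e)$. The expected duration is then at most $2e(48\tau)^2$. If the stage has a drop, apply the same bound twice: once to the first layer with the second collapsed to a single target, and once to the second layer. In both cases the expected duration is $O(\tau^2)$.

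Let $Z_yP_y(x)$ be the expected time spent at $x$ over all stages, where $Z_y$ is the expected total duration. Dynkin's formula and $\beta_{j+1}=-\beta_j$ give, for every $\psi$,

$$Z_y\,\mathbb E_{P_y}\mathcal L\psi=\sum_{j=1}^{2m}\big[\psi(z(y,\beta_j,j))-\psi(z(y,\beta_j,j-1))\big]=-g(y)D\psi(y).$$

Next, for every real $a$,

$$\ell(b+a)\ge\ell(b)+w_ra-e^{-2u}.$$

For $|b|\le1$ this is convexity. In the other cases $|b|\ge2u$, and it follows from $\max(b,0)\le\ell(b)\le\max(b,0)+e^{-|b|}$. Taking $a=\Delta_r(\phi-\phi_0)$, summing over $r$, and using $\psi=\phi-\phi_0$ proves (1).

Now let $b$ be the change in $\phi_0$ when $c_1$ flips, and set $\xi=(1-2c_1)\mathbf 1\{b>0\}$. Passing to $\phi_\pm$ changes only the loss term of $c_1$, replacing $b$ by $b\pm u(1-2c_1)$. At a legal state $|b|\ge2u$, so the new value has the same sign and magnitude at least $u$. The same bounds on $\ell$ give (2).

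Finally, $\xi=1$ exactly where the drop from $c_1=0$ to $c_1=1$ is available. This drop has rate one and occurs exactly once over all stages, so the expected time spent in $\{\xi=1\}$ is one. The other drop is symmetric, which proves (3). ■

### 3.3 Regret Bounds

**Theorem 1 (Low regret forces computation)** *Let a machine compute $g$. There is a constant $C$, depending only on $\gamma$, with the following property. Suppose that*

$$d\ge C,\qquad B\ge CL,\qquad p\ge C(n+L),\qquad T\ge CKL\tau^2 .$$

*Then every learner with $R_{T,K}<\sqrt{KTL}/(C\tau)$ announces, on some observation sequence, a model $\phi$ such that $g(y)D\phi(y)>0$ for all $y$.*

**Proof:** Suppose the learner never announces such a model. At time $t$, choose $y$ with $g(y)D\widehat\phi_t(y)\le0$ and draw $x_t$ from $P_y$. Divide time into $K$ intervals $I$, each of length at least $T/(2K)$, and let $S_I=\sum_{t\in I}\xi(x_t)$. On each interval the comparator is $\phi_-$ if $S_I\ge0$ and $\phi_+$ otherwise. By (1) and (2),

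$$R_{T,K}\ge u\sum_I\mathbb E|S_I|-T(pe^{-2u}+e^{-u})\ge u\sum_I\mathbb E|S_I|-1.$$

Given the past, $\xi(x_t)$ is symmetric and is nonzero with probability at least $2/Z$. Lowering this probability cannot increase the expectation of a convex function of $\xi(x_t)$. By backward induction, $\mathbb E|S_I|\ge\mathbb E|S|$, where $S$ is a sum of $|I|$ independent symmetric terms in $\{-1,0,1\}$, each nonzero with probability $2/Z$.

The variance of $S$ is $\sigma^2\ge T/(KZ)\ge1$, and $\mathbb ES^4\le\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|S|\ge\sigma^3/(\mathbb ES^4)^{1/2}\ge\sigma/2$. Since $u\ge4$,

$$R_{T,K}\ge\frac u2\sqrt{\frac{KT}Z}-1\ge\frac u4\sqrt{\frac{KT}Z}\ge\frac{\sqrt{KTL}}{C\tau},$$

a contradiction. ■

The statistic $D\phi(y)$ is a signed sum of only $4m$ evaluations of $\phi$. Theorem 1 therefore turns worst-case lower bounds on representing $g$ into regret bounds.

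**Theorem 2 (Regret of larger graphical models)** *There is an absolute constant $C$ with the following property. Let $k\ge L$ be an integer, and suppose that $d\ge C$, $B\ge CL$, $p\ge Ck$ and $T\ge CKLk^2$.*

*(a) If every announced model has order at most $k$, then*

$$R_{T,K}\ge\frac{p\sqrt{KTL}}{Ck^2}.$$

*(b) If every announced model has at most $2^k$ monomials, of any orders and chosen anew in each round, then*

$$R_{T,K}\ge\frac{\sqrt{KTL}}{Ck}.$$

*(c) The bound in (b) also holds if all announced models lie in one linear space of dimension at most $2^k$.*

**Proof:** Each part uses machines with $n=O(k)$ and $\gamma=O(1)$ that never alter their tape, so $\tau=O(k)$. By Lemma 1, each $\pm1$ coordinate of $z(y,\beta,j)$ is constant in $y$ or equals $\pm y_i$ for some $i$.

(a) Let $n=k+1$ and $g(y)=\prod_iy_i$. If $\phi$ has order at most $k$, so does $D\phi$, and therefore $\sum_yg(y)D\phi(y)=0$. Let $P$ be the mixture of the $P_y$ with weights proportional to $Z_y$. For every such $\phi$, inequality (1) holds under $P$ with its first term equal to zero. Equation (3) holds with $Z_y$ replaced by its average over $y$.

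Divide the members into $J=\Omega(p/k)$ groups and build a copy of the network on each. In every round, draw each group independently from its distribution $P$. Fixing the other groups leaves a model of order at most $k$ on any one group. Hence (1) and (2) apply separately to the loss terms of each group. The comparator chooses a sign for each group and each interval. This multiplies the gain in the proof of Theorem 1 by $J$, while the total error is at most $T(pe^{-2u}+Je^{-u})<1$.

(b) I use Bruck's argument [13]. Let $g$ be the inner product modulo 2 of $n/2$ pairs of adjacent bits, where $2^{n/2}>4m2^k$. All Fourier coefficients of $g$ have magnitude $2^{-n/2}$. The polynomial $Q=D\phi$ has at most $4m2^k$ monomials. Let $q$ be the largest magnitude of its coefficients. If $gQ>0$ everywhere, then for uniform $y$,

$$0<q\le\mathbb E|Q|=\mathbb E[gQ]\le4m2^k2^{-n/2}q<q .$$

This is impossible, so Theorem 1 gives the bound.

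(c) Let $n=2k+2$. For each $S\subseteq\{1,\dots,n\}$ take a machine for $g_S(y)=\prod_{i\in S}y_i$. These machines can use the same letters. Assign their letters, rings and locks to the same members. All other bits are off in $z(y,\beta,j)$, so the linear map $D$ does not depend on $S$.

If the bound failed, Theorem 1 would give, for every $S$, a model $\phi_S$ in the space with $g_SD\phi_S>0$. The matrix $(D\phi_S(y))_{S,y}$ would have rank at most $2^k$ and the sign pattern of a $2^n\times2^n$ Hadamard matrix. By Forster's theorem [14], every such matrix has rank at least $2^{n/2}>2^k$. ■

The observations in part (a) are independent and identically distributed, so that bound also holds in expectation for randomized learners. Parts (b) and (c) allow exponentially many parameters in $p$.

**Theorem 3 (Regret of small circuits)** *Let $U$ be a language decidable in linear space. There is a constant $C$, depending only on $U$, with the following property. Suppose that $d\ge C$, $B\ge CL$, $p\ge CL$ and $s\le\sqrt T$. If a learner of size $\Sigma$ has $R_{T,1}\le\sqrt T/s$, then $U$ has circuits of size $CL\Sigma$ at every input length $n\ge2$ with $L^2e^{Cn}\le s$.*

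**Proof:** After enlarging the alphabet, $U$ is decided by a machine with constant $\gamma$ and $\tau\le Le^{C_1n}$. We have $n\le L$ and $T\ge s^2\ge L^4e^{2Cn}$. For large $C$, the hypotheses of Theorem 1 hold with $K=1$, and $\sqrt T/s$ is below its threshold. Some announced model $\phi$ therefore has the property that the sign of $D\phi$ decides $U$ at length $n$. This sign is computed by $4m$ copies of the circuit for $\phi$, followed by adders. ■

## 4 Improved Model Selection

### 4.1 Two Benchmarks

The following bounds combine known tools. They show what can be achieved with Ising models and with unrestricted models.

**Lemma 3 (Benchmarks)**

*(a) A learner that announces Ising models can achieve $R_{T,K}=O(pdB\sqrt{KT\log p})$.*

*(b) For every $B$, an unrestricted learner can achieve*

$$R_{T,K}\le Kp\big(d\log p+(2^d+1)\log(T+1)\big)+2p.$$

**Proof:** (a) Run mirror descent on the symmetric matrices whose rows $\theta_r$ have $\ell_1$ norm at most $(d+1)B$. Use the mirror map $\sum_r\|\theta_r\|_q^2/(2(q-1))$ with $q-1=1/(1+\log p)$. It is 1-strongly convex for the norm $(\sum_r\|\theta_r\|_q^2)^{1/2}$, and its Bregman divergence on this set is at most $M=2p(d+1)^2B^2(1+\log p)$. Gradient entries lie in $[-2,2]$, so gradients have dual norm at most $2e\sqrt p$. With step size $\eta$, the mirror descent inequality [15] bounds the regret on an interval $I$ by $M/\eta+2e^2p\eta|I|$. Sum over the intervals and optimize $\eta$.

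(b) For member $r$, an expert consists of a $d$-tuple of other members and a table. The table assigns to each pattern on the tuple a probability in $\{1,\dots,T+1\}/(T+2)$. There are at most $E=p^d(T+1)^{2^d}$ experts, and at most $(TE)^K$ expert sequences with at most $K$ pieces. The uniform Bayesian mixture of these sequences has log-loss regret at most $K\log(TE)$ against each of them. Rounding a probability $a\in(0,1)$ to $(\lfloor Ta\rfloor+1)/(T+2)$ costs at most $\log(1+2/T)$ per round, hence at most 2 in total.

Let $q_r(x)>0$ be the probability that this mixture gives to $x_r$, given the other coordinates. To obtain a joint distribution I use an inequality of Takabatake and Akaho [16]. Let $\pi$ be the stationary distribution of the chain that picks $r$ uniformly and resamples it from $q_r$. Stationarity says that

$$1=\frac1p\sum_rq_r(x)\frac{\pi(x)+\pi(x^r)}{\pi(x)} .$$

The inequality of arithmetic and geometric means gives $f(x;\log\pi)\le-\sum_r\log q_r(x)$ for every $x$. The learner announces $\log\pi$. ■

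For constant $d$ and $B=\Theta(L)$, part (a) matches Theorem 2(a) up to logarithmic factors whenever $k$ is polylogarithmic. In this regime, no other Bregman divergence, and no other method that announces Ising models, gains more than logarithmic factors.

### 4.2 An Exact Condition for Small Circuits

**Theorem 4 (Improvement by small circuits)** *For every sufficiently large constant $d$, the following are equivalent.*

1. *$\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*
2. *For all $p,B,T$ there are learners of size $\mathrm{poly}(p,B,\log T)$ with $R_{T,1}=O(p\log(pT))$.*
3. *For some $\epsilon>0$ and all $p,B,T$, there are learners of size $\mathrm{poly}(p,B,\log T)$ with $R_{T,1}\le\mathrm{poly}(p,B)\,T^{1/2-\epsilon}$.*

**Proof:** Assume 1, and take the learner of Lemma 3(b) with $K=1$. Its state consists of the counts of each pattern on each $(d+1)$-tuple of members, which occupy $\mathrm{poly}(p,\log T)$ bits. From these counts, $\pi(x)$ is obtained exactly, as a ratio of integers, by a bounded number of layers of iterated sums, iterated products and determinants. The objects involved have size $2^{\mathrm{poly}(p,\log T)}$. Each of these operations is in uniform $\mathsf{NC}$, and so is computable in space polylogarithmic in the size of its input [17].

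Since $\pi(x)\ge(p(T+2))^{-p}$, the value $\log\pi(x)$ to within $1/T$ has polynomially many bits, and it is computable in space $\mathrm{poly}(p,\log T)$. By assumption it has circuits of polynomial size, into which the counts can be wired. Rounding adds at most $2p$ to the regret. This proves 2, which implies 3.

Assume 3, with $\epsilon<1/2$. Let $U$ be a $\mathsf{PSPACE}$-complete language decidable in linear space, and let $C$ be its constant in Theorem 3. For input length $n$, take $T=2^{an}$, $p=B=\lceil4C\log T\rceil$ and $s=T^{\epsilon/2}$. If $a$ is a large enough integer constant, Theorem 3 applies for all large $n$. It gives circuits of size $\mathrm{poly}(n)$ for $U$. ■

### 4.3 Derived Algorithm

It remains to show what larger circuits can achieve without any assumption. I start from a Newton method that uses the true curvature of the logistic loss, as in [4]. Its regret contains a term that the curvature does not pay for. I cancel this term by adding a correction to the model, computed from short runs of its own Glauber dynamics.

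View $\theta$ as a vector of $p(p+1)/2$ free entries, and write $\Delta_r\phi_\theta(x)=\langle a_r(x),\theta\rangle$. Then $\|a_r(x)\|^2=4p$ and $a_r(x^r)=-a_r(x)$. For $1\le s\le\sqrt T$, set

$$\mu=\frac1{1+2pB},\quad H=p+2p^2B,\quad \delta=\frac1{s^2},\quad\kappa=\frac{s}{2H\sqrt T},\quad\lambda=\frac{2p^2}{\mu\kappa}.$$

**Algorithm 1** Newton Step with a Glauber Correction

Initialize $\widehat\theta_1=0$ and $A_1=\lambda I$. For $t=1,\dots,T$:

1. For every $x$ and $r$, define
$$w_r=\ell'(\langle a_r,\widehat\theta_t\rangle),\qquad\kappa_r=\frac p{2\mu}a_r^\top A_t^{-1}a_r,\qquad F=\sum_r\kappa_r\big[w_r^2-2w_r(1-w_r)\big].$$
2. Let $X$ be the continuous-time chain with flip rates $w_r$, and let $\zeta$ be an independent exponential time of rate $\delta$. Define $Y_z=\exp\int_0^zF(X_{z'})\,dz'$ and $h(x)=\mathbb E_xY_\zeta$.
3. Announce a model that is within $\delta\kappa$ of $\phi_{\widehat\theta_t}+\log h$ at every $x$.
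4. Observe $x_t$. With all quantities evaluated at $x_t$, set $\nabla_t=\sum_rw_ra_r$ and
$$A_{t+1}=A_t+\sum_rw_r(1-w_r)a_ra_r^\top,$$
$$\widehat\theta_{t+1}=\arg\min_{\|\theta\|_\infty\le B}\ \langle\nabla_t,\theta\rangle+\frac\mu2\|\theta-\widehat\theta_t\|_{A_{t+1}}^2 .$$

Note that $\kappa_r(x)=\kappa_r(x^r)\le\kappa\le1/(2H)$ and $|F|\le p\kappa\le1$.

**Lemma 4 (Effect of the correction)** *For every $x$ and $z\ge0$, we have $\mathbb E_xY_z^2\le e$. Moreover,*

$$f(x;\phi_{\widehat\theta_t}+\log h)\le f(x;\phi_{\widehat\theta_t})-F(x)+\delta H\kappa .$$

**Proof:** Let $\pi$ now be the distribution of the Ising model $\widehat\theta_t$, so that $\min\pi\ge e^{-H}$. Let $\mathcal L$ be the generator of $X$, and set $\Lambda=1/(2\kappa)\ge H$. The operator $\mathcal L+\Lambda F$ is self-adjoint in $L^2(\pi)$. I claim that it is nonpositive.

Consider an edge $\{x,x^r\}$, with $w=w_r(x)$ and $\pi(x)w=\pi(x^r)(1-w)$. For a function with values $v,v'$ at its ends, this edge contributes to the quadratic form

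$$\pi(x)w\Big\{-(v-v')^2+\Lambda\kappa_r\big[w(v^2-2v'^2)+(1-w)(v'^2-2v^2)\big]\Big\}.$$

Both $v^2-2v'^2$ and $v'^2-2v^2$ are at most $2(v-v')^2$, and $\Lambda\kappa_r\le1/2$. This proves the claim.

The Feynman–Kac formula now gives

$$\mathbb E_xY_z^\Lambda=\big(e^{z(\mathcal L+\Lambda F)}\mathbf 1\big)(x)\le\pi(x)^{-1/2}\le e^{H/2}.$$

By Jensen's inequality, $\mathbb E_xY_z^2\le e$ and $h\le e^{H\kappa}$. Integrating the Feynman–Kac formula for $Y_z$ against the law of $\zeta$ gives $(\mathcal L+F)h=\delta(h-1)$. The change in loss is therefore

$$\sum_r\log\Big(1+w_r\Big[\frac{h(x^r)}{h(x)}-1\Big]\Big)\le\frac{\mathcal Lh}{h}=-F+\delta\Big(1-\frac1h\Big)\le-F+\delta H\kappa .\qquad■$$

**Theorem 5 (Trading size for regret)** *For every $d$ and $1\le s\le\sqrt T$, Algorithm 1 can be implemented with size $\mathrm{poly}(p,B,s,\log T)$, and*

$$R_{T,1}=O\big(p^6B^3\sqrt T/s+p^4B\log T\big).$$

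**Proof:** Integrating $\ell''(b+z)\ge e^{-|z|}\ell''(b)$ twice, and using $e^{-a}-1+a\ge a^2/(2+a)$ for $a\ge0$, gives

$$\ell(b+z)\ge\ell(b)+\ell'(b)z+\frac{\ell''(b)z^2}{2+|z|}.$$

For a comparator $\theta$, the relevant increments satisfy $|z|\le4pB$. Hence

$$f(x_t;\phi_{\widehat\theta_t})-f(x_t;\phi_\theta)\le\langle\nabla_t,\widehat\theta_t-\theta\rangle-\frac\mu2\|\widehat\theta_t-\theta\|^2_{A_{t+1}-A_t}.$$

The mirror descent inequality for step 4 gives

$$\langle\nabla_t,\widehat\theta_t-\theta\rangle\le\frac\mu2\Big(\|\widehat\theta_t-\theta\|_{A_{t+1}}^2-\|\widehat\theta_{t+1}-\theta\|_{A_{t+1}}^2\Big)+\frac1{2\mu}\|\nabla_t\|^2_{A_{t+1}^{-1}}.$$

By Cauchy–Schwarz, the last term is at most $\sum_r\kappa_rw_r^2$. Lemma 4 replaces this sum by $2\sum_r\kappa_rw_r(1-w_r)+\delta H\kappa$. The approximation in step 3 costs at most $2p\delta\kappa$ per round. Telescoping, I obtain

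$$R_{T,1}\le\frac{\mu\lambda}2p^2B^2+\frac p\mu\sum_t\operatorname{tr}\big(A_t^{-1}(A_{t+1}-A_t)\big)+T\delta\kappa(H+2p).$$

The first term equals $2p^4B^2H\sqrt T/s$, and the last is at most $\frac32\sqrt T/s$. Each trace is at most $p^2/\lambda\le1$, and hence at most $2\log(\det A_{t+1}/\det A_t)$. The traces therefore sum to at most $2p^2\log(1+T)$. This proves the regret bound.

It remains to build the circuit in step 3. We have $h\ge\mathbb Ee^{-\zeta}\ge\delta/2$ and $|Y_\zeta-1|\le p\kappa\zeta\max(1,Y_\zeta)$. By Lemma 4, the variance of $Y_\zeta$ is at most $8p^2\kappa^2/\delta^2$. Chebyshev's inequality shows that a batch of $O(p^2\delta^{-6})$ runs estimates $h(x)$ to relative error $\delta\kappa/8$ with probability at least $0.9$.

Each run makes $O(p/\delta)$ updates in expectation. Stop a batch if its number of updates or its elapsed time exceeds 100 times the expectation, and carry real numbers to $\mathrm{poly}(p,B,s,\log T)$ bits. The resulting estimate of $\log h(x)$ is within $\delta\kappa/2$ with probability at least $3/4$. The median of $O(p)$ batches fails with probability less than $2^{-p}$. Some choice of the random bits therefore works for all $x$ at once. Fixing these bits and adding $\phi_{\widehat\theta_t}(x)$, rounded to within $\delta\kappa/2$, gives the circuit. ■

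**Corollary 1 (The cost of an exponent)** *Suppose some language decidable in linear space requires circuits of size $2^{\Omega(n)}$ at all large lengths. Then there is a constant $C$ such that, for every constant $d\ge C$ and every fixed $0<\epsilon<1/2$, the following holds. The guarantee $R_{T,1}\le\mathrm{poly}(p,B)\,T^{1/2-\epsilon}$ for all $p,B,T$ is attainable with size $\mathrm{poly}(p,B)\,T^{C\epsilon}$, but not with size $\mathrm{poly}(p,B)\,T^{\epsilon/C}$.*

**Proof:** For the first claim, use Theorem 5 with $s=T^\epsilon$. For the second, let $C'$ be the constant of Theorem 3 for the hard language. Apply that theorem for large $T$, with $p=B=\lceil4C'\log T\rceil$, $s=T^{\epsilon/2}$ and $n=\lfloor\epsilon\log T/(4C')\rfloor$. It gives $C'L\Sigma\ge2^{\Omega(n)}=T^{\Omega(\epsilon)}$. ■

## 5 Conclusions and Future Work

In this paper I showed that the $\sqrt T$ rate of online pseudo-likelihood estimation reflects the cost of representing a joint distribution. Separate predictors at each vertex achieve logarithmic regret, and so does an unrestricted joint model. Once the parameter range is of order $\log(pT)$, however, a joint model can improve the exponent only by encoding a computation hidden in the network.

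Several questions remain. The lower bound in Theorem 2(a) decays as $k^{-2}$, and I do not know the correct dependence on $k$. The other lower bounds let the adversary see the announced model, and it would be interesting to extend Theorem 3 to randomized learners facing an oblivious adversary. Finally, the construction uses a large constant degree, and I have not determined the smallest degree for which Theorem 4 holds.
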